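\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\par\medskip\noindent}
\newcommand{\cN}{{\cal N}}
\newcommand{\cH}{{\cal H}}
\begin{document}

\begin{center}
{\Large\bf Exact Minimax Constants for the Linear Multiplier When a Stable Jump Intensity Is Known up to a Bounded Factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} We study the estimation of a function $\theta(.)$ of H\"older smoothness $\rho>0$ from a continuous record of $dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t$, $X_0=x_0>0$, as $\epsilon\to0$. The noise is a pure jump martingale. Its jump intensity is an $\alpha$-stable one, $1<\alpha<2$, times an unknown predictable factor in $[a,1]$ which may depend on the jump size. For every $0\le a<1$ and every skewness, we prove that the pointwise rate $\epsilon^{\rho/(\rho+1-1/\alpha)}$ of the kernel estimators in Prakasa Rao (2021) cannot be improved. For the uniform loss on an interior interval we find the minimax risk with its exact constant. The risk has order $(\epsilon\log^{1-1/\alpha}(1/\epsilon))^{\rho/(\rho+1-1/\alpha)}$ and is attained asymptotically by damping the jumps logarithmically, whereas an undamped estimator with a fixed Lipschitz kernel loses a power of $\epsilon$. We also find the exact constant for pointwise confidence intervals whose error probability tends to zero more slowly than $\epsilon^\alpha$.

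\NI{\bf Keywords and phrases:} Linear multiplier; Stable noise; Minimax lower bound; Exact constant; Least favourable jump intensity; Optimal recovery.

\NI AMS Subject classification (2020): Primary 62M09; Secondary 62C20, 60G52.

\section{Introduction}

Fix $1<\alpha<2$ and $-1\le\beta\le1$. The L\'evy process with the stable law $S_\alpha(1,\beta,0)$ at time one is the purely discontinuous martingale with L\'evy measure
\[
\nu(dz)=\frac{c_+1_{\{z>0\}}+c_-1_{\{z<0\}}}{|z|^{1+\alpha}}\,dz,\qquad
c_\pm=\frac{(1\pm\beta)\,\alpha(\alpha-1)}{2\,\Gamma(2-\alpha)\,|\cos(\pi\alpha/2)|}\tag{1.1}
\]
(cf. Sato (1999)). Given a noise process $Z$, consider the equation
\[
dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t,\qquad X_0=x_0>0,\quad 0\le t\le T.\tag{1.2}
\]
The whole path of $X$ is observed, and the multiplier $\theta(.)$, of H\"older smoothness $\rho$, is to be estimated as $\epsilon\to0$. We write $x_t=x_0\exp(\int_0^t\theta(\tau)d\tau)$ and call $\theta(t)x_t$ the trend.

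Kernel estimation of a trend is treated in Kutoyants (1994) for small Brownian noise and in Zhang et al. (2019) for small stable noise. For (1.2) with stable $Z$, Prakasa Rao (2021) bounds the mean absolute error of kernel estimators of the trend (Theorem 4.2 there) and of the multiplier (Section 6 there). When the bandwidth balances the terms, these bounds have the order
\[
\epsilon^{\rho/(\rho+1-1/\alpha)}.\tag{1.3}
\]
That paper gives no lower bound. Optimal rates for a finite-dimensional drift parameter under discrete sampling are studied in Cl\'ement et al. (2019) and Kulyk and Masuda (2026). Exact minimax constants for the uniform loss under Gaussian noise are due to Korostelev (1993) and Donoho (1994). For the mean of an independent sample with infinite variance, a lower bound of the optimal order is in Devroye et al. (2016), and the leading constant at high confidence is in van Parys and Zwart (2026). We know of no earlier exact minimax constant for estimating a function under noise of infinite variance.

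We ask how far (1.3) can be improved. If $Z$ is known to be exactly stable, no positive lower bound exists, for a familiar reason: $\epsilon Z$ is the compensated sum of the jumps of $X$, and subtracting it reveals the drift. This argument needs the compensator exactly. The kernel estimators do not, since their risk bounds hold whenever the jump intensity is at most $\nu$. We therefore let the intensity be unknown between $a\nu$ and $\nu$, where $a<1$ may be arbitrarily close to one.

In this model the order (1.3) is optimal at a point (Theorems 4.1 and 6.1(a)). In the uniform loss the kernel method can be improved by a power of $\epsilon$ (Theorem 6.1(b)). Theorem 4.3 gives the limit of that improvement with its exact constant, and Theorem 4.2 does the same for confidence intervals. The proofs rest on an explicit pair of jump intensities which hides a given drift at the least cost in Chernoff information.

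Several ideas are borrowed. The reduction of the uniform loss to many two-point problems and to optimal recovery follows Korostelev (1993) and Donoho (1994). Estimators are obtained from the dual of a two-point problem in Juditsky and Nemirovski (2009) and van Parys and Zwart (2026). Clipped likelihood ratios for least favourable pairs go back to Huber (1965), and to Kassam (1981) for bands of densities. Logarithmic influence functions with exponential moment bounds were introduced by Catoni (2012).

\section{Martingales with nearly stable jumps}

For $0\le a\le1$, let $\cN_a$ be the class of purely discontinuous martingales $Z$ with $Z_0=0$, each on its own filtered probability space, whose jump measure has a compensator
\[
\kappa(t,z)\,\nu(dz)\,dt,\qquad \kappa\ \mbox{predictable},\quad a\le\kappa\le1.
\]
The classes decrease with $a$, and $\cN_1$ consists of the stable process. We often use the fact that, for $w>0$, the image of $\nu$ under $z\mapsto wz$ is $w^\alpha\nu$. The letter $C$ denotes constants which do not depend on $\epsilon$, $\theta$ or $Z$.

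\NI{\bf Lemma 2.1:} {\it Let $Z\in\cN_0$. Let $\phi$ be bounded and predictable with $\int_0^T|\phi_t|^\alpha dt\le\sigma^\alpha$ almost surely, where $\sigma$ is a constant. Then, for $y>0$,}
\[
P\Big(\sup_{t\le T}\Big|\int_0^t\phi\,dZ\Big|>y\Big)\le C(\sigma/y)^\alpha,\qquad
E\sup_{t\le T}\Big|\int_0^t\phi\,dZ\Big|\le C\sigma.
\]

\NI{\bf Proof:} Let $g(x)=x^2/(1+x^2)$. For all $x$ and $w$,
\[
\int|g(x+wz)-g(x)-wzg'(x)|\,\nu(dz)\le C\int(|wz|^2\wedge|wz|)\,\nu(dz)\le C|w|^\alpha.
\]
Apply It\^o's formula to $g(y^{-1}\int_0^t\phi\,dZ)$, stopped when the argument first leaves $[-1,1]$. The expectation is at most $C(\sigma/y)^\alpha$, and $g\ge1/2$ at the exit. This proves the first bound. The second follows by integration, since $\alpha>1$. \hfill$\Box$

\medskip
For $0<s<1$ and $u,v\ge0$, put
\[
\bar s=1-s,\qquad \delta_s(u,v)=\bar su+sv-u^{\bar s}v^s.
\]
This quantity is nonnegative and concave in $s$. We need the following known formula (Liese (1975); see also Jacod and Shiryaev (2003), Chapter IV).

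\NI{\bf Theorem 2.2:} {\it Let $P_0,P_1$ be the laws of Poisson random measures whose intensities have densities $\kappa_0,\kappa_1$ with respect to a $\sigma$-finite measure $\mu$. Then, for $0<s<1$,}
\[
\int(dP_0)^{\bar s}(dP_1)^s=\exp\Big(-\int\delta_s(\kappa_0,\kappa_1)\,d\mu\Big).
\]

\section{Preliminaries}

Write $\rho=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$. For a function $f$ on an interval, let $[f]_\rho=\sup_{x\ne y}|f^{(k)}(x)-f^{(k)}(y)|/|x-y|^\gamma$. Fix $L_0,L>0$. Our conditions are the following.

\NI$(A_1)$ The multiplier belongs to $\Theta=\{\theta:\ \sup_{[0,T]}|\theta|\le L_0,\ [\theta]_\rho\le L\}$.

\NI$(A_2)$ The noise belongs to $\cN_a$, where $0\le a<1$ is fixed.

\medskip
Since $X_t-x_t=\epsilon x_t\int_0^tx_\tau^{-1}dZ_\tau$, Lemma 2.1 gives
\[
P\big(\sup_t|X_t-x_t|>y\big)\le C(\epsilon/y)^\alpha,\qquad E\sup_t|X_t-x_t|\le C\epsilon.\tag{3.1}
\]

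Let $q=\alpha/(\alpha-1)$. Note that $q>2$ and $(q-1)\alpha=q$. For $0<s<1$ define
\[
m(s)=\int_0^\infty\min\{1-a,\ 1-(1+sy)^{-1/s}\}\,y^{-\alpha}dy,\qquad b(s)=c_+m(s)+c_-m(\bar s),\tag{3.2}
\]
\[
J(s)=q^{-1}s\bar s\,b(s)^{1-q},\qquad I_s(\mu)=J(s)\mu_+^q+J(\bar s)\mu_-^q,\tag{3.3}
\]
where $\mu_\pm$ are the positive and negative parts of the real number $\mu$. Set $J(0)=J(1)=0$. The number $I_s(\mu)$ will be the cost of hiding a drift $\mu$ for one unit of time.

For fixed $s\in(0,1)$, put
\[
u(y)=\max\{a,(1+sy_+)^{-1/s}\},\qquad v(y)=\max\{a,(1+\bar sy_-)^{-1/\bar s}\},\qquad \psi=\log\frac vu,\tag{3.4}
\]
\[
F_0(y)=e^{s\psi(y)}-1-sy,\qquad F_1(y)=e^{-\bar s\psi(y)}-1+\bar sy.
\]
As $a<1$, we have $\psi(y)=y+O(y^2)$ near zero. The functions $F_0$, $F_1$, $y(v-u)(y)$ and $\delta_s(u(y),v(y))$ are all $O(y^2\wedge|y|)$. So we may define
\begin{align*}
M(w)&=\int z\,(v-u)(wz)\,\nu(dz),& D(w)&=\int\delta_s(u(wz),v(wz))\,\nu(dz),\\
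B_0(w)&=\int(uF_0)(wz)\,\nu(dz),& B_1(w)&=\int(vF_1)(wz)\,\nu(dz).
\end{align*}
A change of variables gives $M(w)=b(s)w_+^{\alpha-1}-b(\bar s)w_-^{\alpha-1}$. Hence $M$ is an increasing bijection of the line, and
\[
M^{-1}(\mu)=(\mu_+/b(s))^{q-1}-(\mu_-/b(\bar s))^{q-1},\qquad \frac{d}{d\mu}I_s(\mu)=s\bar s\,M^{-1}(\mu).\tag{3.5}
\]

\NI{\bf Lemma 3.1:} {\it (a) For $\kappa\in[a,1]$ and all $y$, $\kappa F_0(y)\le u(y)F_0(y)$ and $\kappa F_1(y)\le v(y)F_1(y)$.

(b) $D(w)=q^{-1}s\bar s\,wM(w)=I_s(M(w))$, and $\bar sB_0+sB_1=(q-1)D$.

(c) $I_s(\mu)$ is the minimum of $\int\delta_s(\kappa_0,\kappa_1)\,d\nu$ over the Borel functions $\kappa_0,\kappa_1$ with values in $[a,1]$ for which $\int z(\kappa_1-\kappa_0)\,d\nu$ converges absolutely and equals $\mu$. It is attained at $\kappa_0(z)=u(wz)$, $\kappa_1(z)=v(wz)$ with $w=M^{-1}(\mu)$.

(d) $J$ is continuous and concave on $[0,1]$, and positive and differentiable on $(0,1)$.}

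\NI{\bf Proof of (a):} Let $y\ge0$. Then $e^{s\psi(y)}\le1+sy$, with equality unless $u(y)=a$. So either $F_0(y)=0$, or $F_0(y)<0$ and $u(y)=a$. Also $\psi(y)\le y$, so $F_1(y)\ge\bar s(y-\psi(y))\ge0$, while $v(y)=1$. For $y<0$ the roles of $F_0$ and $F_1$ are exchanged.

\NI{\bf Proof of (b) and (c):} Let $g=\bar suF_0+svF_1$ and $u',v'\in[a,1]$. The weighted arithmetic-geometric mean inequality gives $\bar su'e^{s\psi}+sv'e^{-\bar s\psi}\ge(u')^{\bar s}(v')^s$. Together with (a), this yields
\[
s\bar s\,y(v'-u')-\delta_s(u',v')\le\bar su'F_0(y)+sv'F_1(y)\le g(y),\tag{3.6}
\]
with equality throughout at $(u',v')=(u(y),v(y))$. Thus $g$ is a maximum of affine functions. Its subgradient $s\bar s(v-u)$ is continuous, and is therefore its derivative. Since $g(0)=0$,
\[
\bar sB_0(w)+sB_1(w)=\int g(wz)\,\nu(dz)=s\bar s\int_0^wM(w')\,dw'=\alpha^{-1}s\bar s\,wM(w).
\]
Put $y=wz$ in the equality case of (3.6) and integrate. We get $D(w)=(1-1/\alpha)s\bar s\,wM(w)$, and (b) follows from (3.5). Now integrate (3.6) with $(u',v')=(\kappa_0(z),\kappa_1(z))$ and $w=M^{-1}(\mu)$. This gives $\int\delta_s(\kappa_0,\kappa_1)\,d\nu\ge D(w)$, which proves (c).

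\NI{\bf Proof of (d):} The constraint in (c) does not involve $s$. So $J(s)=I_s(1)$ is a minimum of concave functions on $(0,1)$. The inequalities
\[
y/(1+y)\le1-(1+sy)^{-1/s}\le y,\qquad y\ge0,\tag{3.7}
\]
show that $b$ is bounded away from zero and infinity. This gives positivity, and continuity at the endpoints. The derivative of $(1+sy)^{-1/s}$ in $s$ is $O(y^2\wedge1)$, locally uniformly in $s$. At each $s$, the integrand in (3.2) is differentiable in $s$ for all but at most one $y$. Hence $m$ is differentiable by dominated convergence. \hfill$\Box$

\medskip
Let $\cH$ be the set of compactly supported functions $f$ on the line with $f(0)=1$ and $[f]_\rho\le1$. The constant in our theorems is
\[
\Lambda=\inf_{f\in\cH}\ \max_{0\le s\le1}\ \int I_s(f(x))\,dx.\tag{3.8}
\]

\NI{\bf Lemma 3.2:} {\it We have $0<\Lambda<\infty$. There is an $s\in(0,1)$ with the following property. For each $\eta\in(0,1)$ there are $R>0$ and a continuous function $K$ on $[-R,R]$ such that the numbers
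\[
V=\int_{-R}^RD(K(x))\,dx,\qquad W=\int_{-R}^RK(x)\,dx,\qquad p=\frac{qV}{s\bar sW}
\]
satisfy $V\ge(1-\eta)\Lambda$ and $0<p\le1$, and, for every $\phi$ on $[-R,R]$ with $[\phi]_\rho<\infty$,}
\[
\Big|W^{-1}\int_{-R}^RK(x)\phi(x)\,dx-\phi(0)\Big|\le(1-p)[\phi]_\rho.\tag{3.9}
\]

\NI{\bf Proof:} On an interval of given length, Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give
\[
\max_{j\le k}\|f^{(j)}\|_\infty\le C([f]_\rho+\|f\|_q).\tag{3.10}
\]
So the functions $f\in\cH$ with $\|f\|_q\le1$ are equicontinuous, and $\inf_{\cH}\|f\|_q>0$. Taking $s=1/2$ in (3.8) shows that $\Lambda>0$. A dilated smooth bump lies in $\cH$, so $\Lambda<\infty$.

The integral in (3.8) is convex in $f$ on the convex set $\cH$, and is continuous and concave in $s$ on a compact interval. By the minimax theorem of Fan (1953), there is an $s$ with $\inf_{\cH}\int I_s(f)=\Lambda$. Since $I_0=I_1=0$, we have $0<s<1$.

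For $R\ge1$, let $V_R$ be the minimum of $\int_{-R}^RI_s(f)$ over all $f$ on $[-R,R]$ with $f(0)=1$ and $[f]_\rho\le1$. A minimizer $f_R$ exists by (3.10) and the Arzel\`a--Ascoli theorem. The numbers $V_R$ are nondecreasing and at most $\Lambda$. As $R\to\infty$, a subsequence of $f_R$ converges locally, with $k$ derivatives, to a function $f$ with $f(0)=1$, $[f]_\rho\le1$ and $\int I_s(f)\le\lim V_R$. By (3.10), the functions $f,\ldots,f^{(k)}$ are bounded on the line.

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. Leibniz's rule gives $[f\chi(\cdot/n)]_\rho\le1+O(n^{-\gamma})$. A dilation by a factor $1+o(1)$ therefore puts $f\chi(\cdot/n)$ in $\cH$. Since $I_s(f\chi(\cdot/n))\le I_s(f)$, it follows that $\Lambda\le\int I_s(f)$. Hence $V_R\to\Lambda$.

Choose $R$ with $V_R\ge(1-\eta)\Lambda$ and put $K=M^{-1}(f_R)$. By Lemma 3.1(b), $V=V_R$ and $\int Kf_R=qV/(s\bar s)$. By (3.5), the first order condition at $f_R$ says that $\int Kf\ge\int Kf_R$ for every competitor $f$. The choice $f=1$ gives $0<p\le1$. The choices $f=1\pm(\phi-\phi(0))$ with $[\phi]_\rho\le1$, followed by scaling, give (3.9). \hfill$\Box$

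\section{Estimation of the multiplier}

In the statements below, $\sup$ is taken over all $\theta\in\Theta$ and $Z\in\cN_a$, and $\inf$ over all estimators based on the path of $X$. Estimators may depend on $\epsilon,\alpha,\beta,a,\rho,L_0,L$ and $x_0$. For $\lambda>0$ define
\[
r_\epsilon(t,\lambda)=L^{\frac1{q\rho+1}}\left[\frac\lambda\Lambda\left(\frac{\epsilon\,e^{L_0t}}{2x_0}\right)^q\right]^{\frac\rho{q\rho+1}}.\tag{4.1}
\]
For fixed $\lambda$ this has the order (1.3).

\NI{\bf Theorem 4.1:} {\it Under $(A_1)$ and $(A_2)$, for $0<t<T$ and all sufficiently small $\epsilon$,}
\[
\tfrac16\,r_\epsilon(t,1)\le\inf\sup E|\widehat\theta(t)-\theta(t)|\le\tfrac74\,r_\epsilon(t,1).
\]

\NI{\bf Theorem 4.2:} {\it Assume $(A_1)$ and $(A_2)$, and let $0<t<T$. Let $\lambda=\lambda(\epsilon)\to\infty$ with $\epsilon^\alpha e^\lambda\to0$. Let $y_\epsilon$ be the infimum of the numbers $y$ for which some estimator satisfies $\sup P(|\widehat\theta(t)-\theta(t)|>y)\le e^{-\lambda}$. Then $y_\epsilon/r_\epsilon(t,\lambda)\to1$ as $\epsilon\to0$.}

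\NI{\bf Theorem 4.3:} {\it Assume $(A_1)$ and $(A_2)$, and let $0<c<d<T$. Put $\lambda_\epsilon=\frac q{q\rho+1}\log\frac1\epsilon$. Then}
\[
\lim_{\epsilon\to0}\ \frac{\inf\sup E\big[\sup_{c\le t\le d}|\widehat\theta(t)-\theta(t)|\big]}{r_\epsilon(d,\lambda_\epsilon)}=1.
\]

We now define the estimator which gives the upper bounds. Take $s,R,K,V,W$ from Lemma 3.2, and set $K=0$ outside $(-R,R]$. Given $\lambda>0$ and a level $x_*>0$, define $h$ and $r$ by
\[
r=Lh^\rho,\qquad h\,(2rx_*/\epsilon)^qV=\lambda.\tag{4.2}
\]
For $t$ with $[t-Rh,t+Rh]\subset[0,T]$, put
\[
\omega_\tau=\Big(\frac{2rx_*}\epsilon\Big)^{q-1}K\Big(\frac{\tau-t}h\Big)\frac{x_*}{X_{\tau-}\vee x_*},
\]
\[
S=\frac1\epsilon\int_0^T\omega_\tau\,dX_\tau+\sum_{\tau\le T}\Big[\psi\Big(\frac{\omega_\tau\Delta X_\tau}\epsilon\Big)-\frac{\omega_\tau\Delta X_\tau}\epsilon\Big],
\]
\[
Q=\frac1{2s}\Big(\lambda+\int_0^TB_0(\omega_\tau)\,d\tau\Big)-\frac1{2\bar s}\Big(\lambda+\int_0^TB_1(\omega_\tau)\,d\tau\Big).
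\]
The estimator is
\[
\widehat\theta(t)=\frac{2rV}{\lambda W}\,(S-Q),\quad\mbox{truncated to }[-L_0,L_0].\tag{4.3}
\]
Thus $S$ is a kernel integral in which each jump $y$ has been replaced by $\psi(y)$. The sum converges absolutely because the squared jumps are summable. The process $\omega$ is left continuous with right limits, so the integral has a pathwise version which does not depend on the law of $X$ (Karandikar (1995)).

\NI{\bf Remarks:} (i) Let $\rho\le1$. The function $(1-|x|^\rho)_+$ belongs to $\cH$ and lies below $f_+$ for every $f\in\cH$. Hence
\[
\Lambda=\frac{2\,\Gamma(1+1/\rho)\,\Gamma(1+q)}{\Gamma(1+q+1/\rho)}\ \max_{0\le s\le1}J(s),
\]
and $K$ is a multiple of $(1-|x|^\rho)_+^{1/(\alpha-1)}$.

(ii) If $\beta=0$, then $J(s)=J(\bar s)$, so we may take $s=1/2$, and then $Q=0$. If also $a=0$, then $\psi(y)=2\,{\rm sgn}(y)\log(1+|y|/2)$, and an integration by parts gives $m(1/2)=2^{1-\alpha}\Gamma(2-\alpha)\Gamma(1+\alpha)/(\alpha-1)$. For $\beta=a=0$ and $\rho\le1$ we obtain
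\[
\Lambda=\frac{\Gamma(1+1/\rho)\,\Gamma(q)}{\Gamma(1+q+1/\rho)}\left(\frac{|\cos(\pi\alpha/2)|}{\alpha\,\Gamma(1+\alpha)}\right)^{1/(\alpha-1)}.
\]
Setting $\alpha=2$ in this formula and in $r_\epsilon(d,\lambda_\epsilon)$ returns the constant of Korostelev (1993) for Gaussian noise of level $\sqrt2\,\epsilon e^{L_0d}/x_0$.

(iii) By (3.7), $m(s)$ has the order $(1-a)^{2-\alpha}$, uniformly in $s$ and $a$. So the effective noise level $\epsilon\Lambda^{-1/q}$ in (4.1) has the order $\epsilon(1-a)^{(2-\alpha)/\alpha}$. It vanishes as $a\uparrow1$, in agreement with the degeneracy of the exactly stable model.

\section{Proofs of Theorems}

We first prove a deviation bound for (4.3), and then construct the hypotheses for the lower bounds.

\NI{\bf Lemma 5.1:} {\it Let $A$ be the event that $X_\tau\ge x_*$ for $|\tau-t|\le Rh$. Under $(A_1)$ and $(A_2)$, the estimator (4.3) satisfies}
\[
P\big(\{|\widehat\theta(t)-\theta(t)|>r(1+y/\lambda)\}\cap A\big)\le2e^{-\lambda-y},\qquad y\ge0.
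\]

\NI{\bf Proof:} Let
\[
N_\tau=\int_0^\tau\omega\,dZ+\sum_{\tau'\le\tau}[\psi(\omega_{\tau'}\Delta Z_{\tau'})-\omega_{\tau'}\Delta Z_{\tau'}].
\]
By (1.2) and (4.2), on $A$,
\[
\frac{2rV}{\lambda W}(S-Q)=\frac1W\int K(x)\theta(t+hx)\,dx+\frac{2rV}{\lambda W}(N_T-Q).\tag{5.1}
\]
Since $[\theta(t+h\cdot)]_\rho\le r$, the first term is within $(1-p)r$ of $\theta(t)$, by (3.9).

It\^o's formula gives
\[
e^{sN_\tau}=1+s\int_0^\tau e^{sN_-}\omega\,dZ+\sum_{\tau'\le\tau}e^{sN_{\tau'-}}F_0(\omega_{\tau'}\Delta Z_{\tau'}).
\]
Hence $\exp\{sN_\tau-\int_0^\tau\!\int F_0(\omega_{\tau'}z)\kappa(\tau',z)\nu(dz)d\tau'\}$ is a positive local martingale. The same holds with $-\bar s$ and $F_1$ in place of $s$ and $F_0$. Write $\bar B_j=\int_0^TB_j(\omega_\tau)d\tau$. By Lemma 3.1(a),
\[
E\exp(sN_T-\bar B_0)\le1,\qquad E\exp(-\bar sN_T-\bar B_1)\le1.
\]
So, outside an event of probability at most $2e^{-\lambda-y}$,
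\[
-(\lambda+y+\bar B_1)/\bar s\le N_T\le(\lambda+y+\bar B_0)/s.\tag{5.2}
\]
The function $D$ is nonnegative and positively homogeneous of degree $\alpha$. Therefore $\int D(\omega_\tau)d\tau\le h(2rx_*/\epsilon)^qV=\lambda$, and Lemma 3.1(b) gives $\bar s\bar B_0+s\bar B_1\le(q-1)\lambda$. As $q>2$, (5.2) implies
\[
|N_T-Q|\le\frac{\lambda+\bar s\bar B_0+s\bar B_1}{2s\bar s}+\frac y{s\bar s}\le\frac{q(\lambda+y)}{2s\bar s}.
\]
The last term in (5.1) is then at most $pr(1+y/\lambda)$ in modulus. Adding the two bounds proves the lemma, because truncation does not increase the error. \hfill$\Box$

\medskip
We shall use Lemma 5.1 with $x_*=(1-\eta)x_0e^{-L_0t}$ and $\lambda=O(\log(1/\epsilon))$. Then $h\to0$, and (4.1), (4.2) and (3.1) give, for small $\epsilon$,
\[
r\le(1-\eta)^{-2}r_\epsilon(t,\lambda),\qquad P\Big(\inf_{\tau\le t+Rh}X_\tau<x_*\Big)\le C\epsilon^\alpha.\tag{5.3}
\]

\NI{\bf The hypotheses:} Fix $t\in(0,T)$ and $\eta\in(0,1)$. The symbols $s,R,h,r$ are chosen afresh for this construction.

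Replacing $a$ by $a'\in(a,1)$ multiplies $m(s)$ by at least $(1-a')/(1-a)$. So we can choose $a'\in(a,1)$ and $f\in\cH$ such that
\[
\Lambda':=\max_s\int I_s(f(x))\,dx\le(1+\eta)\Lambda.
\]
Here, and until the end of Lemma 5.2, the functions $I_s,u,v,M$ are formed with $a'$. Let $s\in(0,1)$ attain this maximum. Choose $R$ so that $f$ vanishes outside $[-R,R]$ and $2\|f^{(k)}\|_\infty\le R^\gamma$.

Next choose $0<x'<x_0e^{-L_0t}<x''\le(1+\eta)x_0e^{-L_0t}$ with $(x'/x'')^\alpha a'\ge a$. Choose a constant $\theta_*\in(-L_0,0)$ and times $0<t'<t<t''<T$ such that $x_0e^{\theta_*\tau}\in(x',x'')$ for $\tau\in[t',t'']$. None of these choices depends on $\epsilon$.

Given $0<\lambda=O(\log(1/\epsilon))$, put $\epsilon_*=\epsilon/x''$ and define $h,r$ by $r=Lh^\rho$ and $h(2r/\epsilon_*)^q\Lambda'=\lambda$. Then $h,r\to0$ and
\[
r\ge(1+\eta)^{-2}r_\epsilon(t,\lambda).\tag{5.4}
\]
Take points $\tau_1,\ldots,\tau_n$ at mutual distances at least $3Rh$, such that the blocks $[\tau_i-Rh,\tau_i+Rh]$ lie in $[t',t'']$. For $\xi\in\{0,1\}^n$ let
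\[
\theta_\xi(\tau)=\theta_*+r\sum_{i=1}^n(2\xi_i-1)f\Big(\frac{\tau-\tau_i}h\Big).
\]
The values of $\theta_\xi^{(k)}$ in different blocks differ by at most $L(Rh)^\gamma$, and the blocks are at least $Rh$ apart. All other pairs of points involve a single bump. Hence $\theta_\xi\in\Theta$ for small $\epsilon$.

\NI{\bf Lemma 5.2:} {\it For small $\epsilon$ there are noises $Z^\xi\in\cN_a$ and probability laws $P_0,P_1$ with the following properties.

(a) Outside an event of probability at most $C\epsilon^\alpha$, the solution of (1.2) for $(\theta_\xi,Z^\xi)$ equals $\Phi(\Pi_0,\Pi_1,\ldots,\Pi_n)$. The arguments are independent, $\Pi_i$ has the law $P_{\xi_i}$ for $i\ge1$, and neither the measurable map $\Phi$ nor the law of $\Pi_0$ depends on $\xi$.

(b) The overlap $p_*=\int dP_0\wedge dP_1$ satisfies}
\[
p_*\ge\exp(-\lambda-C\sqrt\lambda),\qquad p_*\ge1-(1-e^{-2\lambda})^{1/2}.
\]

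\NI{\bf Proof of (a):} For $\tau$ in block $i$, put $w_\tau=M^{-1}(2rf((\tau-\tau_i)/h)/\epsilon_*)$. Let $\kappa_\xi(\tau,z)$ equal $u(w_\tau z)$ if $\xi_i=0$ and $v(w_\tau z)$ if $\xi_i=1$. Outside the blocks let $\kappa_\xi=1$. Let $\Pi$ be a Poisson measure on $[t',t'']\times\mathbb R$ with intensity $\kappa_\xi(\tau,z)\nu(dz)d\tau$. Let $U$ be the compensated sum of its jumps, and put
\[
Y_\tau=\int_{t'}^\tau\theta_\xi(\tau')\,d\tau'+\epsilon_*U_\tau.
\]
By Doob's inequality and the Borel--Cantelli lemma, $Y$ is almost surely the uniform limit, as $j\to\infty$, of
\[
\epsilon_*\int_{t'}^\tau\!\!\int_{|z|>2^{-j}}z\,\Pi(d\tau',dz)+\int_{t'}^\tau\Big[\theta_\xi(\tau')-\epsilon_*\int_{|z|>2^{-j}}z\,\kappa_\xi(\tau',z)\,\nu(dz)\Big]d\tau'.
\]
Change $\xi_i$ from $0$ to $1$. On block $i$, the function $\theta_\xi$ increases by $\epsilon_*M(w_{\tau'})$. The bracket therefore changes by $\epsilon_*\int_{|z|\le2^{-j}}z(v-u)(w_{\tau'}z)\nu(dz)$, which tends to zero uniformly in $\tau'$. Thus $Y$ is the same function of $\Pi$ for all $\xi$.

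Let $Z^\circ$ be a stable process with L\'evy measure $\nu$, independent of $\Pi$. We construct $X$ and $Z^\xi$ successively in time from (1.2) with $\theta=\theta_\xi$ and
\[
dZ^\xi_\tau=\frac{X_{\tau-}}{x''}\,dU_\tau\ \ \mbox{for }t'<\tau\le\zeta,\qquad dZ^\xi_\tau=dZ^\circ_\tau\ \ \mbox{otherwise},
\]
where $\zeta=t''\wedge\inf\{\tau\ge t':X_\tau\notin(x',x'')\}$. On $(t',\zeta]$ the intensity factor of $Z^\xi$ is
\[
(X_{\tau-}/x'')^\alpha\,\kappa_\xi(\tau,zx''/X_{\tau-})\in[a,1].
\]
So $Z^\xi\in\cN_a$. Since $\theta_\xi\to\theta_*$ uniformly, (3.1) gives $P(\zeta<t'')\le C\epsilon^\alpha$.

On the event $\zeta=t''$, the process solves $dX=X_-dY$ on $[t',t'']$, that is,
\[
X_\tau=X_{t'}\,e^{Y_\tau}\prod_{t'<\tau'\le\tau}(1+\Delta Y_{\tau'})e^{-\Delta Y_{\tau'}}.
\]
Elsewhere it solves (1.2) with $\theta_*$ and $Z^\circ$. This description of $X$ in terms of $(\Pi,Z^\circ)$ does not involve $\xi$. Let $\Pi_i$ be the restriction of $\Pi$ to block $i$, shifted in time by $-\tau_i$. Let $\Pi_0$ consist of $Z^\circ$ and the rest of $\Pi$. This proves (a).

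\NI{\bf Proof of (b):} Let $K_f=M^{-1}(f)$. By (3.5), $w_\tau=(2r/\epsilon_*)^{q-1}K_f((\tau-\tau_i)/h)$. Theorem 2.2 and the scaling of $\nu$ give, for $0<\sigma<1$,
\[
H(\sigma):=\int(dP_0)^{1-\sigma}(dP_1)^\sigma=\exp(-\lambda\varphi(\sigma)/\Lambda'),
\]
where
\[
\varphi(\sigma)=\iint\delta_\sigma\big(u(K_f(x)z),v(K_f(x)z)\big)\,\nu(dz)\,dx.
\]
The function $\varphi$ is concave and does not depend on $\epsilon$ or $\lambda$. Since $u,v\ge a'>0$, it is smooth on $[0,1]$ and vanishes at both ends. In particular $H(0+)=H(1-)=1$, so $P_0$ and $P_1$ are equivalent.

By Lemma 3.1(c), $\varphi(\sigma)\ge\int I_\sigma(f)$, with equality at $\sigma=s$. The right side is differentiable by Lemma 3.1(d), and is maximal at $s$. Hence $\varphi'(s)=0$ and $\max\varphi=\varphi(s)=\Lambda'$. So $H(1/2)\ge H(s)=e^{-\lambda}$. The second bound now follows from the standard inequality $1-p_*\le(1-H(1/2)^2)^{1/2}$.

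For the first bound we tilt as in Chernoff (1952). Let $\ell=\log(dP_1/dP_0)$, and let $\widetilde E$ be the expectation under the law $H(s)^{-1}e^{s\ell}dP_0$. Under this law $\ell$ has mean $(\log H)'(s)=0$ and variance $(\log H)''(s)\le C\lambda$. By Jensen's inequality,
\[
p_*=H(s)\,\widetilde E\min(e^{-s\ell},e^{\bar s\ell})\ge e^{-\lambda}\exp(-\widetilde E|\ell|)\ge\exp(-\lambda-C\sqrt\lambda).
\]
This completes the proof. \hfill$\Box$

\medskip
We draw two consequences. Under the uniform prior on $\xi$, a rule based on $(\Pi_0,\ldots,\Pi_n)$ finds $\xi$ with probability at most $(\frac12\int dP_0\vee dP_1)^n=(1-p_*/2)^n$. Since $\theta_\xi(\tau_i)=\theta_*\pm r$, every estimator satisfies
\[
\max_\xi P\Big(\max_i|\widehat\theta(\tau_i)-\theta_\xi(\tau_i)|\ge r\Big)\ge1-(1-p_*/2)^n-C\epsilon^\alpha.\tag{5.5}
\]
Next let $n=1$, and let a real functional of $\theta$ take the values $g_0,g_1$ at $\theta_0,\theta_1$. The two losses $|\widehat g-g_\xi|\wedge|g_1-g_0|$ add up to at least $|g_1-g_0|$. So every estimator $\widehat g$ satisfies
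\[
\max_\xi E|\widehat g-g_\xi|\ge|g_1-g_0|\,(p_*/2-C\epsilon^\alpha).\tag{5.6}
\]

\NI{\bf Proof of Theorem 4.1:} Integrate Lemma 5.1 with $\lambda=1$ and use (5.3). The risk of (4.3) is at most
\[
(1+2/e)(1-\eta)^{-2}r_\epsilon(t,1)+C\epsilon^\alpha.
\]
Since $1+2/e<7/4$ and $\epsilon^\alpha=o(r_\epsilon(t,1))$, a small $\eta$ gives the upper bound.

For the lower bound take $n=1$, $\tau_1=t$ and $\lambda=1/8$. As $\rho/(q\rho+1)<1/2$, we have $r_\epsilon(t,1/8)\ge8^{-1/2}r_\epsilon(t,1)$. By (5.4), (5.6) and Lemma 5.2(b), every estimator has maximal risk at least
\[
(1+\eta)^{-2}\,8^{-1/2}\big[1-(1-e^{-1/4})^{1/2}-o(1)\big]\,r_\epsilon(t,1).
\]
The number $8^{-1/2}[1-(1-e^{-1/4})^{1/2}]$ exceeds $0.18$, so a small $\eta$ again suffices. \hfill$\Box$

\NI{\bf Proof of Theorem 4.2:} Use Lemma 5.1 with $y=\log4$, together with (5.3). The error probability is at most $e^{-\lambda}/2+C\epsilon^\alpha\le e^{-\lambda}$ for small $\epsilon$. Hence
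\[
y_\epsilon\le(1+\lambda^{-1}\log4)(1-\eta)^{-2}r_\epsilon(t,\lambda).
\]
Conversely, construct the hypotheses with $n=1$, $\tau_1=t$ and $(1-\eta)\lambda$ in place of $\lambda$. The right side of (5.5) is at least $\frac12\exp(-(1-\eta)\lambda-C\sqrt\lambda)-C\epsilon^\alpha$, which exceeds $e^{-\lambda}$ for small $\epsilon$. By (5.4),
\[
y_\epsilon\ge(1+\eta)^{-2}r_\epsilon(t,(1-\eta)\lambda)\ge(1+\eta)^{-2}(1-\eta)\,r_\epsilon(t,\lambda).
\]
Let $\epsilon\to0$ and then $\eta\to0$. \hfill$\Box$

\NI{\bf Proof of Theorem 4.3:} Write $\lambda=\lambda_\epsilon$. In both parts of the proof, $h$ has the exact order
\[
(\epsilon^q\lambda)^{1/(q\rho+1)}=e^{-\lambda}\lambda^{1/(q\rho+1)}.
\]

For the lower bound, construct the hypotheses at $t=d$ with $(1-\eta)\lambda$ in place of $\lambda$. We can place $n\ge1/(Ch)$ centres $\tau_i$ in $[c,d]$. By Lemma 5.2(b),
\[
np_*\ge C^{-1}\lambda^{-1}\exp(\eta\lambda-C\sqrt\lambda)\to\infty.
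\]
So the right side of (5.5) tends to one. By (5.4), the minimax risk is at least $(1-o(1))(1+\eta)^{-2}(1-\eta)\,r_\epsilon(d,\lambda)$.

For the upper bound, take $x_*=(1-\eta)x_0e^{-L_0d}$ and define $h,r$ by (4.2). Divide $[c,d]$ into cells of a common length $l$ of exact order $h/\lambda$. Divide each cell into $(k+1)\lceil\lambda\rceil$ equal parts. The resulting grid has at most $C\lambda^2e^\lambda$ points. Compute (4.3) at each of them, and let ${\cal E}\le2L_0$ be the largest error. By Lemma 5.1,
\[
P\Big({\cal E}>r(1+y/\lambda),\ \inf_{\tau\le d+Rh}X_\tau\ge x_*\Big)\le C\lambda^2e^{-y},\qquad y\ge0.
\]
With (5.3) at $t=d$, this gives
\[
E{\cal E}\le r(1+C\lambda^{-1}\log\lambda)+C\epsilon^\alpha=r(1+o(1)).
\]

It remains to pass from the grid to $[c,d]$ without losing a constant factor. In the cell with left endpoint $t_0$, let $\widehat P$ be the polynomial of degree at most $k$ which interpolates the estimates at the grid points $t_0+jl/(k+1)$, $0\le j\le k$. For $t$ in this cell, with nearest grid point $t^*$, use the estimate
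\[
\widehat\theta(t^*)+\widehat P(t)-\widehat P(t^*).
\]
Let $P_\theta$ be the Taylor polynomial of $\theta$ of degree $k$ at $t_0$. On the cell, $|\theta-P_\theta|\le Cl^\rho$, and Lagrange's formula gives $|(\widehat P-P_\theta)'|\le C({\cal E}+l^\rho)/l$. Since $|t-t^*|\le l/\lambda$, the error at $t$ is at most $(1+C/\lambda){\cal E}+Cl^\rho$. Moreover $l^\rho=o(r)$. The risk is therefore at most $(1+o(1))(1-\eta)^{-2}r_\epsilon(d,\lambda)$.

Letting $\eta\to0$ in the two bounds proves the theorem. \hfill$\Box$

\section{Comparison with the kernel estimators}

We impose the following condition on the kernel.

\NI$(A_3)$ $G$ is a fixed Lipschitz function with compact support, $\int G(x)dx=1$, and $\int x^jG(x)dx=0$ for $1\le j\le k$.

\medskip
Let $x_{\min}=\frac12x_0e^{-L_0T}$. For a bandwidth $h=h(\epsilon)\to0$, put
\[
\widetilde g(t)=\frac1h\int_0^TG\Big(\frac{\tau-t}h\Big)dX_\tau,\qquad
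\widetilde\theta(t)=\frac1h\int_0^TG\Big(\frac{\tau-t}h\Big)\frac{dX_\tau}{X_{\tau-}\vee x_{\min}}.
\]
Integration by parts defines both as continuous functions of $t$. The first is the trend estimator of Prakasa Rao (2021). Up to a reflection of $G$, the second agrees with the estimator in Section 6 of that paper outside an event of probability $O(\epsilon^\alpha)$.

\NI{\bf Theorem 6.1:} {\it Assume $(A_1)$ and $(A_3)$.

(a) Assume $(A_2)$. Let $0<t<T$ and $h=\epsilon^{1/(\rho+1-1/\alpha)}$. The maximal mean absolute errors of $\widetilde\theta(t)$ for $\theta(t)$ and of $\widetilde g(t)$ for $\theta(t)x_t$ have the order (1.3). So do the minimax risks in these two problems.

(b) Let $Z$ be exactly stable and let $0<c<d<T$. For every deterministic bandwidth $h\to0$,}
\[
\liminf_{\epsilon\to0}\ \epsilon^{-\rho/(\rho+1)}\ \sup_{\theta\in\Theta}E\sup_{c\le t\le d}|\widetilde\theta(t)-\theta(t)|>0.
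\]

\NI{\bf Proof of (a):} For the upper bounds we split the error into three terms, as in Prakasa Rao (2021). The smoothing bias is at most $Ch^\rho$, since $[\theta]_\rho$ and, by (3.10), $[\theta x]_\rho$ are bounded on $\Theta$. The term due to $X-x$ has mean modulus at most $C\epsilon$, by (3.1) and the inequality $|X_\tau/(X_\tau\vee x_{\min})-1|\le|X_\tau-x_\tau|/x_{\min}$. The integral with respect to $Z$ has mean modulus at most $C\epsilon h^{1/\alpha-1}$, by Lemma 2.1. The sum has the order (1.3).

The lower bound for $\theta(t)$ is Theorem 4.1. Under the two hypotheses in its proof, the values of $\theta(t)x_t$ differ by $x_0e^{\theta_*t}(2r+O(rh))$. So (5.6) gives the lower bound for the trend.

\NI{\bf Proof of (b):} Suppose first that $h\ge\epsilon^{1/(\rho+1)}$. Choose a smooth compactly supported $f$ with $[f]_\rho\le1$ and $\int Gf\ne f(0)$. The function $\theta=Lh^\rho f((\cdot-c)/h)$ lies in $\Theta$ for small $h$. Its smoothing bias at $c$ is a nonzero constant times $h^\rho$. The other two terms have mean modulus $O(\epsilon h^{1/\alpha-1})=o(h^\rho)$. The risk is thus at least $h^\rho/C\ge\epsilon^{\rho/(\rho+1)}/C$.

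Suppose next that $h<\epsilon^{1/(\rho+1)}$, and take $\theta=0$. With a fixed positive probability, $Z$ has exactly one jump of modulus greater than one in $[0,T]$, at a time $\tau_0$ in the middle third of $[c,d]$. Condition on this event and on the time and size of the jump. The rest of $Z$ is a linear function plus a martingale in $\cN_0$. Choose $x_1$ with $G(x_1)\ne0$, and evaluate $\widetilde\theta$ at $\tau_0-hx_1$, which lies in $[c,d]$ for small $h$. With probability tending to one, $X_{\tau_0-}\le2x_0$, and the jump then contributes at least $\epsilon|G(x_1)|/(2x_0h)$ in modulus. By Lemma 2.1, the rest has conditional mean modulus $O(\epsilon h^{1/\alpha-1})=o(\epsilon/h)$. The risk is thus at least $\epsilon/(Ch)\ge\epsilon^{\rho/(\rho+1)}/C$. \hfill$\Box$

\NI{\bf Remarks:} Part (b) is consistent with the bounds in Prakasa Rao (2021), where the supremum over $t$ is outside the expectation. The exact constants in Theorems 4.2 and 4.3 concern a continuous record and known values of the parameters of the two classes. The lower bounds also apply to any discrete sample of the path. For the mean absolute error at a point, Theorem 4.1 determines the minimax risk only up to a universal factor.

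\NI{\bf References:}
\begin{description}
\item Catoni, O. (2012) Challenging the empirical mean and empirical variance: a deviation study, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 48}, 1148--1185.

\item Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, {\it Ann. Math. Statist.}, {\bf 23}, 493--507.

\item Cl\'ement, E., Gloter, A. and Nguyen, H. (2019) LAMN property for the drift and volatility parameters of a SDE driven by a stable L\'evy process, {\it ESAIM Probab. Stat.}, {\bf 23}, 136--175.

\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016) Sub-Gaussian mean estimators, {\it Ann. Statist.}, {\bf 44}, 2695--2725.

\item Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, {\it Probab. Theory Related Fields}, {\bf 99}, 145--170.

\item Fan, K. (1953) Minimax theorems, {\it Proc. Nat. Acad. Sci. U.S.A.}, {\bf 39}, 42--47.

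\item Huber, P.J. (1965) A robust version of the probability ratio test, {\it Ann. Math. Statist.}, {\bf 36}, 1753--1758.

\item Jacod, J. and Shiryaev, A.N. (2003) {\it Limit Theorems for Stochastic Processes}, 2nd ed., Springer, Berlin.

\item Juditsky, A.B. and Nemirovski, A.S. (2009) Nonparametric estimation by convex programming, {\it Ann. Statist.}, {\bf 37}, 2278--2300.

\item Karandikar, R.L. (1995) On pathwise stochastic integration, {\it Stochastic Process. Appl.}, {\bf 57}, 11--18.

\item Kassam, S.A. (1981) Robust hypothesis testing for bounded classes of probability densities, {\it IEEE Trans. Inform. Theory}, {\bf 27}, 242--247.

\item Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant, {\it Theory Probab. Appl.}, {\bf 38}, 737--743.

\item Kulyk, O.M. and Masuda, H. (2026) LAD estimation of locally stable SDE, arXiv:2603.28564.

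\item Kutoyants, Y.A. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.

\item Liese, F. (1975) Eine informationstheoretische Bedingung f\"ur die \"Aquivalenz unbegrenzt teilbarer Punktprozesse, {\it Math. Nachr.}, {\bf 70}, 183--196.

\item Prakasa Rao, B.L.S. (2021) Nonparametric estimation of linear multiplier in stochastic differential equations driven by $\alpha$-stable noise, arXiv preprint, September 2021.

\item Sato, K. (1999) {\it L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, Cambridge.

\item van Parys, B.P.G. and Zwart, B. (2026) Optimal estimators for heavy-tailed mean estimation via convex analysis, arXiv:2606.27899.

\item Zhang, X., Yi, H. and Shu, H. (2019) Nonparametric estimation of the trend for stochastic differential equations driven by small $\alpha$-stable noises, {\it Statist. Probab. Lett.}, {\bf 151}, 8--16.
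\end{description}
\end{document}
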